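\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{appprop}{Proposition}[section]

\title{Tight Worst-Case Guarantees for Problem-Driven Scenario Approximation in Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A robust optimization problem with $N$ cost scenarios can be simplified by replacing them with $K$ convex combinations. The criteria of Fairbrother, Goerigk and Khosravi certify the loss caused by a given replacement, but do not tell us how small this loss can be made. We determine its worst case up to a constant factor. If solutions are binary vectors with at most $p$ ones and at most $m$ zeros, a polynomial-time algorithm achieves the guarantee $O(\min\{\lceil N/K\rceil,\ \frac{m}{K}\log(1+s)+s\})$, where $s=\min\{p,K,\sqrt m\}$. For selection and layered shortest path problems, we prove a matching lower bound whenever $K$ is polynomial in $m$. If solutions are only known to lie in $\rn_+$ and $K$ is polynomial in $n$, the optimal guarantee is $\Theta(\min\{\lceil N/K\rceil,\ \frac nK\log(2K)+\sqrt n\})$. In particular, the number of scenarios required for a guarantee of $O(\sqrt n)$ is of order $\sqrt n\log n$, where the previous construction used $n+1$.
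\end{abstract}

\noindent\textsf{\textbf{Keywords:}} Robust optimization; scenario approximation; approximation algorithms; worst-case analysis

\section{Introduction}
\label{sec:introduction}

We consider decisions whose costs are uncertain and described by a list of scenarios, such as the travel times recorded in a road network on past days. In robust optimization, a decision is evaluated by its most expensive scenario. Long lists are easy to collect, but they make the resulting problems difficult, see the surveys \cite{ABV09,KZ16}. It is therefore attractive to compress the list once, and to use the shorter list for all instances that arise later. This task is known as scenario approximation. The question we study is how much solution quality must be given up if only $K$ scenarios may be kept.

The classic answer for $K=1$ is that the average of $N$ scenarios gives an $N$-approximation \cite{ABV09}. A better single scenario can often be found by linear programming \cite{GH19}. Averaging within $K$ clusters of nearly equal size gives the guarantee $\lceil N/K\rceil$, see \cite{CG18} and \cite[Corollary~7]{GK23}. The latter paper also introduces models that optimize the guarantee for given data, and shows that they are NP-hard. Subsequent work treats distributionally robust problems \cite{ADL25}, learning-based reduction for two-stage problems \cite{LZB26}, and the replacement of a scenario list by a budgeted set \cite{FGZ26}.

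A guarantee of $\lceil N/K\rceil$ deteriorates as more data is collected. A bound that depends only on the dimension $n$ is due to Ben-Tal, El Housni and Goyal \cite{BEG20}, who work in a two-stage setting. They dominate any down-closed convex set by a simplex with $n+1$ vertices, losing a factor $O(\sqrt n)$, and show that polynomially many vertices cannot improve this order. The same order arises in the sketching of maxima of additive set functions \cite{BDF12}. Clustering the $n+1$ vertices gives the guarantee $O(n^{3/2}/K)$ for $K\le n$. These results do not use the structure of the feasible solutions, and they leave a polynomial gap to the elementary lower bound $n/K$.

Our starting point is the problem-driven framework of Fairbrother, Goerigk and Khosravi \cite{FGK24}. Their approximation theorem states that a set of scenarios yields a $\beta$-approximation if it meets one of four criteria, two of which involve the feasible solutions. The theorem is conditional: the attainable value of $\beta$ becomes known only by solving a nonlinear model for the data at hand. Their experiments on selection and shortest path problems indicate that the feasible solutions have a considerable influence on this value.

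In this paper, we replace the conditional statement by an unconditional one that is best possible up to a constant factor. We construct, in polynomial time, $K$ scenarios that meet the most general of the four criteria with an explicit value of $\beta$. This value depends on $N$, on $K$, and on how many items a solution can use and leave out. We then give matching lower bounds for both problem classes of \cite{FGK24} and for the problem-independent setting of \cite{GK23}, provided that $K$ is polynomially bounded. The lower bounds concern the true loss in solution quality, so that no other criterion can certify a better guarantee for the whole class. In the problem-independent setting with many scenarios and $K\le\sqrt n$, the answer is $\Theta(\frac nK\log(2K))$. To the best of our knowledge, neither the upper nor the lower bound in this statement was known.

Section~\ref{sec:guarantees} introduces the setting and states the main theorem. The algorithm is developed in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} lists open questions. Appendix~\ref{sec:appendix} discusses scenarios from outside the convex hull.

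\section{Worst-Case Guarantees}
\label{sec:guarantees}

\subsection{Setting}

Let $\cU=\{\pmb{c}^1,\ldots,\pmb{c}^N\}\subseteq\rn_+$ be an uncertainty set. We call the elements of $[n]=\{1,\ldots,n\}$ items. For a set of feasible solutions $X\subseteq\rn_+$, the robust problem is
\[ \min_{\pmb{x}\in X} F_{\cU}(\pmb{x}), \qquad\text{where } F_{\cU}(\pmb{x})=\max_{\pmb{c}\in\cU}\pmb{c}^\top\pmb{x}. \tag{RO} \]
As in \cite[Section~2.1]{FGK24}, the set $X$ is not fixed when the scenarios are compressed. We only know a superset $\X\subseteq\rn_+$ of all feasible sets that may occur. We seek a set $\cU'\subseteq\conv(\cU)$ with at most $K$ elements that can be used in place of $\cU$ for all of them.

For a set of items $T$, we write $\pmb{c}(T)=\sum_{i\in T}c_i$ and $F_{\cU}(T)=\max_{\pmb{c}\in\cU}\pmb{c}(T)$. We use $H_r=\sum_{i\in[r]}1/i$ for the harmonic numbers, and $(z)_+=\max\{z,0\}$. Statements on running times assume rational data.

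Two problem classes serve as examples. In the \emph{selection problem}, the solutions are $\X_{n,p}=\{\pmb{x}\in\{0,1\}^n:\sum_i x_i=p\}$. A \emph{layered network} has a start node, $L$ layers of $W$ nodes each, and an end node, with all arcs present between consecutive stages. Its $n=(L-1)W^2+2W$ arcs are the items, and the solutions are the paths from start to end, each of which has $L+1$ arcs.

\subsection{Problem Definitions and Main Result}

We first define the quantity that we would like to determine.

\begin{definition}
A finite set $\cU'$ is \emph{uniformly $\beta$-approximate} for $\cU$ on $\X$ if, for every $X\subseteq\X$ and every minimizer $\pmb{x}'$ of $F_{\cU'}$ over $X$,
\[ F_{\cU}(\pmb{x}')\le\beta F_{\cU}(\pmb{y})\qquad\forall \pmb{y}\in X. \]
The \emph{worst-case guarantee} $\beta^*(\X,N,K)$ is the infimum of all $\beta\ge1$ such that every $\cU\subseteq\rn_+$ with $|\cU|\le N$ has a uniformly $\beta$-approximate set $\cU'\subseteq\conv(\cU)$ with $|\cU'|\le K$.
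\end{definition}

A set $\cU'\subseteq\conv(\cU)$ is of \emph{type (iv')} with parameter $\beta$ in the sense of \cite{FGK24} precisely if
\begin{equation}\label{eq:iv}
F_{\cU}(\pmb{x})\le\beta F_{\cU'}(\pmb{x})\qquad\forall\pmb{x}\in\X.
\end{equation}
Each of the other three criteria of that paper implies \eqref{eq:iv}. For $\X=\rn_+$, condition \eqref{eq:iv} is equivalent to \emph{type (i')}, which asks that every $\pmb{c}\in\cU$ satisfies $\pmb{c}\le\beta\pmb{c}'$ for some $\pmb{c}'\in\conv(\cU')$, see \cite[Theorem~3.1.3]{FGK24}. In our terms, their approximation theorem reads as follows.

\begin{theorem}[{\cite[Theorem~3.1.5]{FGK24}}]\label{th:old}
If $\cU'\subseteq\conv(\cU)$ satisfies \eqref{eq:iv}, then it is uniformly $\beta$-approximate.
\end{theorem}

Indeed, $F_{\cU}(\pmb{x}')\le\beta F_{\cU'}(\pmb{x}')\le\beta F_{\cU'}(\pmb{y})\le\beta F_{\cU}(\pmb{y})$. To say which $\beta$ can be reached, we describe $\X$ by two parameters.

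\begin{definition}
Let $m$ and $p$ be positive integers. The set $\X$ is \emph{$(m,p)$-bounded} if every $\pmb{x}\in\X$ has at most $p$ non-zero entries, and one of the following holds:
\begin{itemize}
\item $m=n$, or
\item $\X\subseteq\{0,1\}^n$ and every $\pmb{x}\in\X$ has at most $m$ zero entries.
\end{itemize}
Furthermore, we set
\[ \Gamma(m,p,N,K)=\min\left\{\left\lceil\frac NK\right\rceil,\ \frac mK H_s+s\right\},\qquad\text{where } s=\min\{p,K,\lceil\sqrt m\rceil\}. \]
\end{definition}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $m$, $p$, $N$ and $K$ be positive integers.
\begin{itemize}
\item[(a)] Let $\X$ be $(m,p)$-bounded. Given $m$, $p$, $K$ and a set $\cU$ of $N$ scenarios, we can find in polynomial time a set $\cU'\subseteq\conv(\cU)$ with $|\cU'|\le K$ that is of type (iv') with $\beta\le 20\,\Gamma(m,p,N,K)$. In particular,
\[ \beta^*(\X,N,K)\le 20\,\Gamma(m,p,N,K). \]
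\item[(b)] For every $a\ge1$ there is a constant $\delta>0$ such that
\[ \beta^*(\X,N,K)\ge\delta\,\Gamma(m,p,N,K) \]
holds whenever $K\le(2m)^a$ and $\X$ is one of the following $(m,p)$-bounded sets:
\begin{itemize}
\item the selection set $\X_{n,p}$, with $m=n-p$;
\item the paths of a layered network with $L,W\ge2$, with $p=L+1$ and $m=n-p$;
\item the orthant $\rn_+$, with $m=p=n\ge2$.
\end{itemize}
\end{itemize}
\end{theorem}

Part (b) is a statement about $\X$ as a family of instances. It also bounds the best parameter in \eqref{eq:iv} from below, by Theorem~\ref{th:old}. It does not exclude that a better set $\cU'$ exists for one particular instance $X$ that is known in advance.

\section{Finding Approximate Scenario Sets}
\label{sec:upper}

\subsection{Assigning Items to Scenarios}

Our algorithm assigns each item to a scenario that is responsible for representing its cost. A scenario then receives a weight according to the number of its items. An item benefits both from a scenario in which it is expensive and from a scenario with a large weight, and we balance the two by local search.

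Throughout this and the next subsection, $I\subseteq[n]$ is a set of $d\ge1$ items, each of which has positive cost in some scenario. Given a positive integer $\gamma$ and a map $\sigma:I\to[N]$, we set
\[ n_j=|\sigma^{-1}(j)|,\qquad \lambda_j=\min\{n_j,\gamma\},\qquad w_i=\lambda_{\sigma(i)}c^{\sigma(i)}_i. \]
Note that $\sum_j\lambda_j\le d$.

\begin{lemma}\label{lem:assign}
For every $\gamma$, we can find in polynomial time a map $\sigma$ such that $w_i>0$ for all $i\in I$ and
\begin{equation}\label{eq:stable}
\left|\left\{i\in I: c^j_i>\frac{3w_i}{r}\right\}\right|<r\qquad\forall j\in[N],\ r\in[\gamma].
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi(t)=t\ln\min\{t,\gamma\}$ for integers $t\ge1$, and $\varphi(0)=0$. We need the inequalities
\begin{align}
\varphi(t)-\varphi(t-u)&\le u\,(1+\ln\min\{t,\gamma\}) && \text{for } 1\le u\le t, \label{eq:remove}\\
\varphi(t+r)-\varphi(t)&\ge r\ln r && \text{for } t\ge0,\ r\in[\gamma]. \label{eq:insert}
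\end{align}
Inequality \eqref{eq:remove} is clear for $u=t$. For $u<t$, it follows from
\[ (t-u)\ln\frac{\min\{t,\gamma\}}{\min\{t-u,\gamma\}}\le(t-u)\ln\frac{t}{t-u}\le u. \]
Inequality \eqref{eq:insert} holds because $\min\{t+r,\gamma\}$ is at least $\min\{t,\gamma\}$ and at least $r$.

Consider the potential
\[ \Phi(\sigma)=\sum_{i\in I}\ln w_i=\sum_{i\in I}\ln c_i^{\sigma(i)}+\sum_{j\in[N]}\varphi(n_j). \]
The last expression also makes sense for partial assignments, where the first sum runs over the assigned items only. We start by assigning each item to a scenario in which its cost is largest. As long as \eqref{eq:stable} fails for some pair $(j,r)$, we take a set $T$ of $r$ items with $c_i^j>3w_i/r$ and assign all of them to $j$. The values $w_i$ remain positive in such a step.

To estimate the change in $\Phi$, we first remove all items of $T$ from their scenarios, including those already assigned to $j$. By \eqref{eq:remove}, this decreases $\Phi$ by at most $\sum_{i\in T}(1+\ln w_i)$, where $w_i$ is the value before the step. We then assign them to $j$. By \eqref{eq:insert}, this increases $\Phi$ by at least
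\[ \sum_{i\in T}\ln(rc_i^j)>\sum_{i\in T}(\ln3+\ln w_i). \]
Each step thus gains more than $\ln3-1>1/11$.

Let $\Phi_0=\sum_{i\in I}\ln\max_jc^j_i$. The initial potential is at least $\Phi_0$, and no assignment has a potential above $\Phi_0+d\ln\gamma$. Hence there are at most $11d\ln\gamma$ steps. In each of them, \eqref{eq:stable} is checked by sorting the ratios $c^j_i/w_i$ for every $j$.
\end{proof}

If $\gamma\ge d$ and all costs are binary, maximizing $\Phi$ is the minimum-entropy set cover problem \cite{HK05,CFJ08}. Our potential is a weighted and truncated version of that objective. We use no results on this problem, as local optimality is all we need.

\subsection{Aggregating Scenarios}

We apply Lemma~\ref{lem:assign} twice. The first application produces $K$ scenarios.

\begin{lemma}\label{lem:cluster}
Let $\gamma=\lceil d/K\rceil$. We can find in polynomial time a set $\cV\subseteq\conv(\cU)$ with $|\cV|\le K$ and the following property. If $s$ is a positive integer, and $\pmb{x}\in\rn_+$ has support $S\subseteq I$ with $\min\{|S|,K\}\le s$, then
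\[ F_{\cU}(\pmb{x})\le 6(\gamma H_s+s)\,F_{\cV}(\pmb{x}). \]
\end{lemma}
\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:assign}. We place the scenarios with $\lambda_j>0$ one by one into clusters $C_1,C_2,\ldots$, and close cluster $C_k$ as soon as its load $\ell_k=\sum_{j\in C_k}\lambda_j$ reaches $\gamma$. All loads are less than $2\gamma$, and all but the last are at least $\gamma$. The total load is at most $d\le\gamma K$, so there are at most $K$ non-empty clusters. Let $\cV$ consist of the scenarios
\[ \pmb{v}^k=\frac1{\ell_k}\sum_{j\in C_k}\lambda_j\pmb{c}^j. \]

Fix $\pmb{x}$ as in the claim, and set $Y=2\gamma F_{\cV}(\pmb{x})$ and $y_i=w_ix_i$. If $\sigma(i)\in C_k$, then $w_i\le\ell_kv^k_i$. For each cluster, we therefore have
\[ \sum_{i:\,\sigma(i)\in C_k}y_i\le\ell_k(\pmb{v}^k)^\top\pmb{x}\le Y. \]
It follows that $0\le y_i\le Y$ for all $i\in I$, and that $\sum_{i\in I}y_i\le\min\{|S|,K\}\,Y\le sY$.

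Now let $\pmb{c}\in\cU$. Number the items of $I$ as $1,\ldots,d$ in order of non-increasing $c_i/w_i$. By \eqref{eq:stable}, we have $c_r/w_r\le3/\min\{r,\gamma\}\le 3/r+3/\gamma$. As this bound decreases in $r$, the two restrictions on $\pmb{y}$ give
\[ \pmb{c}^\top\pmb{x}=\sum_{r\in[d]}\frac{c_r}{w_r}\,y_r\le Y\sum_{r\in[s]}\left(\frac3r+\frac3\gamma\right)=6(\gamma H_s+s)\,F_{\cV}(\pmb{x}). \qedhere \]
\end{proof}

The second application produces one scenario that covers most entries of every original scenario. The idea of splitting a scenario into a part that is dominated by a fixed vector and a small remainder is taken from \cite{BEG20}.

\begin{lemma}\label{lem:single}
For every positive integer $s$, we can find in polynomial time a scenario $\pmb{u}\in\conv(\cU)$ such that, for each $\pmb{c}\in\cU$, fewer than $s$ items $i\in I$ satisfy $c_i>(3d/s)\,u_i$.
\end{lemma}
\begin{proof}
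Apply Lemma~\ref{lem:assign} with $\gamma=s$, and set $\pmb{u}=\sum_j\lambda_j\pmb{c}^j/\sum_j\lambda_j$. Then $w_i\le du_i$ for all $i\in I$, and the claim is \eqref{eq:stable} for $r=s$.
\end{proof}

\subsection{Using the Set of Feasible Solutions}

If solutions leave out only few items, then all but a few items can be handled by a single scenario.

\begin{lemma}\label{lem:dimension}
Let $\X$ be $(m,p)$-bounded. We can find in polynomial time a set $I\subseteq[n]$ with $|I|\le2m$ and a scenario $\bar{\pmb{c}}\in\conv(\cU)$ such that
\begin{equation}\label{eq:outside}
\sum_{i\notin I}c_ix_i\le2\,\bar{\pmb{c}}^\top\pmb{x}\qquad\forall\pmb{c}\in\cU,\ \pmb{x}\in\X.
\end{equation}
\end{lemma}
\begin{proof}
If $m=n$, take $I=[n]$ and any $\bar{\pmb{c}}\in\cU$. Otherwise, $\X$ is contained in the polytope $Q=\{\pmb{x}\in[0,1]^n:\sum_i(1-x_i)\le m\}$. Let $\bar{\pmb{x}}$ be an optimal solution of the linear program $\min_{\pmb{x}\in Q}F_{\cU}(\pmb{x})$, with value $\tau$. An optimal dual solution gives $\bar{\pmb{c}}\in\conv(\cU)$ with $\bar{\pmb{c}}^\top\pmb{x}\ge\tau$ for all $\pmb{x}\in Q$. The set $I=\{i:\bar x_i<1/2\}$ has at most $2m$ elements, because $\bar{\pmb{x}}\in Q$. For $\pmb{c}\in\cU$ and $\pmb{x}\in\X$, we obtain
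\[ \sum_{i\notin I}c_ix_i\le\sum_{i\notin I}c_i\le2\,\pmb{c}^\top\bar{\pmb{x}}\le2\tau\le2\,\bar{\pmb{c}}^\top\pmb{x}. \qedhere \]
\end{proof}

We can now assemble the algorithm.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Split $\cU$ into at most $K$ clusters of size at most $\lceil N/K\rceil$. Their averages satisfy \eqref{eq:iv} with $\beta=\lceil N/K\rceil$, as in \cite{CG18,GK23}. It remains to achieve the second term in $\Gamma$, since we can then return the set with the better bound.

Let $s=\min\{p,K,\lceil\sqrt m\rceil\}$, and take $I$ and $\bar{\pmb{c}}$ from Lemma~\ref{lem:dimension}. Delete from $I$ all items that have cost zero in every scenario, which preserves \eqref{eq:outside}. If $I$ becomes empty, then $\{\bar{\pmb{c}}\}$ satisfies \eqref{eq:iv} with $\beta=2$. Otherwise, let $d=|I|\le2m$, take $\cV$ from Lemma~\ref{lem:cluster} and $\pmb{u}$ from Lemma~\ref{lem:single}, and set $\beta_1=6(\lceil d/K\rceil H_s+s)$. We claim that
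\begin{equation}\label{eq:three}
\pmb{c}^\top\pmb{x}\le2\,\bar{\pmb{c}}^\top\pmb{x}+6s\,\pmb{u}^\top\pmb{x}+\beta_1F_{\cV}(\pmb{x})\qquad\forall\pmb{c}\in\cU,\ \pmb{x}\in\X.
\end{equation}
The items outside $I$ are covered by the first term. For the items in $I$, we distinguish two cases. In both, we use that $F_{\cV}$ is non-decreasing in each entry of $\pmb{x}$.
\begin{itemize}
\item If $s=\min\{p,K\}$, then Lemma~\ref{lem:cluster} applies to the restriction of $\pmb{x}$ to $I$. These items thus contribute at most $\beta_1F_{\cV}(\pmb{x})$.
\item Otherwise, $s=\lceil\sqrt m\rceil$, and so $3d/s\le6s$. By Lemma~\ref{lem:single}, the set $E=\{i\in I:c_i>6su_i\}$ has fewer than $s$ elements. The items of $I\setminus E$ contribute at most $6s\,\pmb{u}^\top\pmb{x}$. Lemma~\ref{lem:cluster} applies to the restriction of $\pmb{x}$ to $E$, so the items of $E$ contribute at most $\beta_1F_{\cV}(\pmb{x})$.
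\end{itemize}
This proves \eqref{eq:three}. Now set $\beta=2+6s+\beta_1$ and
\[ \cU'=\left\{\frac{2\bar{\pmb{c}}+6s\,\pmb{u}+\beta_1\pmb{v}}{\beta}:\pmb{v}\in\cV\right\}\subseteq\conv(\cU). \]
This set has at most $K$ elements, and the right-hand side of \eqref{eq:three} equals $\beta F_{\cU'}(\pmb{x})$. Finally, $\lceil d/K\rceil\le2m/K+1$ and $1\le H_s\le s$ imply $\beta\le12\frac mKH_s+20s$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Definitions and Properties}

Our lower bounds apply to every set of solutions in which one item can be chosen freely from each of several groups.

\begin{definition}
Let $G_1,\ldots,G_g\subseteq[n]$ be pairwise disjoint groups of $h$ items each, let $G$ be their union, and let $i_0\in[n]\setminus G$. A \emph{transversal} is a non-empty set $T\subseteq G$ with at most one item from each group. These data form a \emph{$(g,h)$-grid} in $\X$ if, for every transversal $T$ and for $T=\{i_0\}$, there is a solution in $\X$ whose restriction to $G\cup\{i_0\}$ is the incidence vector of $T$.
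\end{definition}

Until the end of Section~\ref{sec:harmonic}, we fix a $(g,h)$-grid in $\X$ and write $M=gh=|G|$. The extra item $i_0$ allows us to turn an underestimated objective value into a wrong decision.

\begin{lemma}\label{lem:gap}
Let $\cU_0\subseteq\mathbb{R}^G_+$ have at most $N$ elements, and let $A,Z>0$. Suppose that for all $\hat{\pmb{c}}^1,\ldots,\hat{\pmb{c}}^K\in\conv(\cU_0)$ there is a transversal $T$ with
\[ F_{\cU_0}(T)\ge A\qquad\text{and}\qquad\max_{k\in[K]}\hat{\pmb{c}}^k(T)\le Z. \]
Then $\beta^*(\X,N,K)\ge A/(2Z)$.
\end{lemma}
\begin{proof}
Define $\cU$ by extending each scenario of $\cU_0$ with cost $2Z$ on $i_0$ and cost zero on all other items outside $G$. Let $\cU'\subseteq\conv(\cU)$ have at most $K$ elements, and let $T$ be the transversal given for their restrictions to $G$. Let $\pmb{x},\pmb{y}\in\X$ be the solutions for $T$ and $\{i_0\}$, respectively. As $F_{\cU'}(\pmb{x})\le Z<2Z=F_{\cU'}(\pmb{y})$, the unique minimizer of $F_{\cU'}$ over $X=\{\pmb{x},\pmb{y}\}$ is $\pmb{x}$. However, $F_{\cU}(\pmb{x})\ge A$ and $F_{\cU}(\pmb{y})=2Z$.
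\end{proof}

\subsection{Binary Scenarios}

We begin with two constructions of a familiar kind.

\begin{proposition}\label{prop:unit}
It holds that $\beta^*(\X,N,K)\ge\min\{N,M\}/(2K)$.
\end{proposition}
\begin{proof}
Let $\cU_0$ consist of $N'=\min\{N,M\}$ distinct unit vectors. The entries of each $\hat{\pmb{c}}^k$ sum to one, so one of the $N'$ corresponding items $i$ has $\sum_k\hat c^k_i\le K/N'$. Apply Lemma~\ref{lem:gap} with $T=\{i\}$, $A=1$ and $Z=K/N'$.
\end{proof}

The next bound accounts for the term $s$ in $\Gamma$. For $\X=\rn_+$ and unrestricted $N$, the order $\sqrt n$ is already known from \cite{BEG20}. To control $N$ and to respect the groups, we use the polynomial set systems of \cite{NW94}. Sets with small intersections play a similar role in lower bounds for valuation functions \cite{BCIW12}.

\begin{proposition}\label{prop:design}
Let $K\le(2M)^a$ for some $a\ge1$, and set $t=\lceil7a\rceil$ and $s=\min\{g,K,\lceil\sqrt M\rceil\}$. Then
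\[ \beta^*(\X,N,K)\ge\frac1{32t}\min\left\{\frac NK,\ s\right\}. \]
\end{proposition}
\begin{proof}
If $M<16$, then $s\le4$ and the claim follows from $\beta^*\ge1$. Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt M/4<q\le\sqrt M/2$. We have $2M<32q^2\le q^7$, and hence $K\le q^t$. Let $r=\min\{g,q\}$, so that $r\ge s/8$.

Form $r$ disjoint blocks, each of which is the union of $\lfloor g/r\rfloor$ groups. A block has at least $M/(2r)\ge q$ items. Choose distinct elements $z_1,\ldots,z_r$ of the field $\mathbb{F}_q$, and label $q$ items of block $l$ by the pairs $(z_l,z)$ with $z\in\mathbb{F}_q$. Each polynomial $f$ over $\mathbb{F}_q$ of degree at most $t$ defines a transversal $T_f=\{(z_l,f(z_l)):l\in[r]\}$. For distinct polynomials, $|T_f\cap T_{f'}|\le t$.

Select $N'=\min\{N,q^{t+1}\}$ of these polynomials, and let $\cU_0$ consist of the incidence vectors of their transversals. Write each $\hat{\pmb{c}}^k$ as a convex combination with coefficients $\mu_{kf}$. Some selected $f$ has $\sum_k\mu_{kf}\le K/N'$. For this $f$ and every $k$,
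\[ \hat{\pmb{c}}^k(T_f)\le r\mu_{kf}+t\le\frac{rK}{N'}+t,\qquad\text{while } F_{\cU_0}(T_f)=r. \]
Lemma~\ref{lem:gap} gives $\beta^*\ge\frac14\min\{N'/K,\ r/t\}$. The claim follows, because $N'/K\ge\min\{N/K,q\}$ and $q\ge r/t\ge s/(8t)$.
\end{proof}

\subsection{Harmonic Scenarios}
\label{sec:harmonic}

We now show that the harmonic number in Lemma~\ref{lem:cluster} cannot be avoided. Each scenario places the costs $1,1/2,\ldots,1/R$ on random items. A single scenario then has total cost $H_R$, but at most about $1/\theta$ entries above any threshold $\theta$. The main step is to show that, for suitable thresholds, the second property survives convex combinations.

Given a map $\pi:[N]\times[R]\to G$, we define $\cU_0=\{\pmb{c}^1,\ldots,\pmb{c}^N\}$ and the degrees of a set $B\subseteq G$ by
\[ c^j_i=\sum_{r:\,\pi(j,r)=i}\frac1r,\qquad \deg_j(B)=|\{r\in[R]:\pi(j,r)\in B\}|. \]
We call $j$ \emph{clean} if $\pi(j,1),\ldots,\pi(j,R)$ lie in $R$ distinct groups. A set $B\subseteq G$ is \emph{small} if $|B|\le M/(12R^4)$. The first property below is an expansion property, proved by the usual union bound for random graphs.

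\begin{lemma}\label{lem:random}
Let $R\ge500$ be an integer, $g\ge R^6$ and $M\le N\le MR$. There is a map $\pi$ with the following properties.
\begin{itemize}
\item[(P1)] Every small set $B$ satisfies $\sum_{j\in[N]}(\deg_j(B)-2)_+\le2|B|$.
\item[(P2)] Every $D\subseteq G$ with $|D|\le M/4$ satisfies $\sum_{j\in[N]}\pmb{c}^j(D)\le NH_R/2$.
\item[(P3)] At most $N/12$ indices $j$ are not clean.
\end{itemize}
\end{lemma}
\begin{proof}
Choose all values of $\pi$ independently and uniformly from $G$. We consider the properties in turn.

Suppose that (P1) fails for a small set $B$ of size $b\ge1$. Let $J=\{j:\deg_j(B)\ge3\}$ and $\nu=|J|\ge1$. At least $2\nu+2b$ of the $\nu R$ pairs in $J\times[R]$ are mapped to $B$. In particular, $\nu\ge2b/R$. Fix such values $b$ and $\nu$, and put $z=b/M\le1/(12R^4)$. There are at most $(e/z)^b$ choices for $B$, and at most $(eN/\nu)^\nu\le(eR^2/(2z))^\nu$ choices for $J$. For fixed $B$ and $J$, the probability of the event is at most
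\[ \binom{\nu R}{2\nu+2b}z^{2\nu+2b}\le\left(\frac{eRz}{2}\right)^{2\nu+2b}. \]
The product of the three bounds is
\[ \left(\frac{e^3R^4z}{8}\right)^{\nu}\left(\frac{e^3R^2z}{4}\right)^{b}\le4^{-\nu-b}. \]
Summing over $\nu,b\ge1$ shows that (P1) fails with probability at most $1/9$.

For a fixed set $D$ as in (P2), the sum $\sum_j\pmb{c}^j(D)$ has expectation at most $NH_R/4$. It consists of independent terms, where the term for $(j,r)$ lies in $[0,1/r]$. The squared lengths of these intervals add up to at most $2N$. Hoeffding's inequality \cite{Hoe63} bounds the probability of exceeding the expectation by $\eta$ by $\exp(-2\eta^2/(2N))$. For $\eta=NH_R/4$, this is $\exp(-NH_R^2/16)\le e^{-9M/4}$, as $H_R>6$ and $N\ge M$. Hence (P2) fails with probability at most $2^Me^{-9M/4}<1/4$.

An index is not clean with probability at most $\binom R2/g\le1/48$. By Markov's inequality, (P3) fails with probability at most $1/4$. The three failure probabilities add up to less than one.
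\end{proof}

Property (P1) implies that half of every small set is cheap in all scenarios at once.

\begin{lemma}\label{lem:half}
If (P1) holds, then every small set $B$ has a subset $B'$ with $|B'|\ge|B|/2$ and $F_{\cU_0}(B')\le5/2$.
\end{lemma}
\begin{proof}
For each $j$, let $f_j=\lfloor(\deg_j(B)-2)_+/4\rfloor$, and let $r_1<r_2<\cdots$ be the values $r$ with $\pi(j,r)\in B$. Delete the items $\pi(j,r_1),\ldots,\pi(j,r_{f_j})$ from $B$. Let $B'$ be the set that remains when this has been done for all $j$. By (P1), at most $\sum_jf_j\le|B|/2$ items are deleted. As $r_l\ge l$ and $\deg_j(B)\le4f_j+5$, we have
\[ \pmb{c}^j(B')\le\sum_{l=f_j+1}^{4f_j+5}\frac1l. \]
For $f_j=0$, the sum is $H_5<5/2$. For $f_j\ge1$, it is at most $\ln((4f_j+5)/f_j)\le\ln9<5/2$.
\end{proof}

\begin{proposition}\label{prop:harmonic}
Let $R\ge500$ be an integer, $\min\{g,K\}\ge R^6$ and $M\le N\le MR$. Then
\[ \beta^*(\X,N,K)\ge\frac1{544}\min\left\{\frac NK,\ \frac MKH_R\right\}. \]
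\end{proposition}
\begin{proof}
Take $\pi$ from Lemma~\ref{lem:random}, and let any $\hat{\pmb{c}}^1,\ldots,\hat{\pmb{c}}^K\in\conv(\cU_0)$ be given. Set $\theta=20K/M$, and define the level sets $B_k(\xi)=\{i\in G:\hat c^k_i>\xi\}$. Every scenario in $\conv(\cU_0)$ has total cost $H_R\le R$. For $\xi\ge\theta/R$, we thus have
\[ |B_k(\xi)|\le\frac{R^2}{\theta}=\frac{R^2M}{20K}\le\frac{M}{20R^4}, \]
so these level sets are small.

We first bound the number of items that are expensive in some $\hat{\pmb{c}}^k$. Let $B'$ be the subset of $B_k(\theta)$ given by Lemma~\ref{lem:half}. Then
\[ \frac\theta2|B_k(\theta)|\le\hat{\pmb{c}}^k(B')\le F_{\cU_0}(B')\le\frac52. \]
Hence $|B_k(\theta)|\le5/\theta=M/(4K)$, and the set $D=\bigcup_kB_k(\theta)$ has at most $M/4$ items.

We next identify many transversals that avoid $D$ and have a large true cost. Let $T_j=\{\pi(j,r):r\in[R]\}\setminus D$, so that $\pmb{c}^j(T_j)=H_R-\pmb{c}^j(D)$. By (P2), at most $2N/3$ indices have $\pmb{c}^j(D)>3H_R/4$. Together with (P3), this gives a set $J^*$ of at least $N/4$ clean indices with $\pmb{c}^j(T_j)\ge H_R/4$. For each $j\in J^*$, the set $T_j$ is a transversal.

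It remains to find one of them that is cheap in every $\hat{\pmb{c}}^k$. Define
\[ E_{jk}=\int_{\theta/R}^{\theta}\bigl(\deg_j(B_k(\xi))-2\bigr)_+\,d\xi. \]
The set $T_j$ has at most $R$ items, and the entries of $\hat{\pmb{c}}^k$ on $T_j$ are at most $\theta$. Therefore,
\[ \hat{\pmb{c}}^k(T_j)=\int_0^\theta|T_j\cap B_k(\xi)|\,d\xi\le R\cdot\frac\theta R+\int_{\theta/R}^\theta\deg_j(B_k(\xi))\,d\xi\le3\theta+E_{jk}. \]
By (P1), each $k$ satisfies
\[ \sum_{j\in[N]}E_{jk}\le2\int_0^\infty|B_k(\xi)|\,d\xi=2H_R. \]
Consequently, some $j\in J^*$ has $\sum_kE_{jk}\le8KH_R/N$. We can thus apply Lemma~\ref{lem:gap} with $A=H_R/4$ and $Z=60K/M+8KH_R/N$, and obtain
\[ \beta^*(\X,N,K)\ge\frac18\left(\frac{60K}{MH_R}+\frac{8K}{N}\right)^{-1}\ge\frac1{544}\min\left\{\frac NK,\ \frac MKH_R\right\}. \qedhere \]
\end{proof}

The three constructions together cover all parameter values. We have not tried to optimize the constants.

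\begin{theorem}\label{th:grid}
Let $\X$ contain a $(g,h)$-grid with $M=gh$, and let $K\le(2M)^a$ for some $a\ge1$. Then
\[ \Gamma(M,g,N,K)\le\bigl(3809+32\lceil7a\rceil\bigr)\,\beta^*(\X,N,K). \]
\end{theorem}
\begin{proof}
Let $s=\min\{g,K,\lceil\sqrt M\rceil\}$ and $R=\lfloor s^{1/6}\rfloor$. Then $H_s\le1+6\ln(R+1)\le7H_R$. We first show that
\begin{equation}\label{eq:logterm}
\min\left\{\frac NK,\ \frac MKH_s\right\}\le3808\,\beta^*(\X,N,K).
\end{equation}
If $R<500$, then $H_s\le39$. In this case, and also if $N<M$, inequality \eqref{eq:logterm} follows from Proposition~\ref{prop:unit}. Otherwise, we apply Proposition~\ref{prop:harmonic} with $\min\{N,MR\}$ scenarios. This gives \eqref{eq:logterm}, because $\beta^*$ is non-decreasing in $N$, $R\ge H_R$ and $7\cdot544=3808$.

The theorem now follows from \eqref{eq:logterm}, Proposition~\ref{prop:design}, $\beta^*\ge1$, and
\[ \Gamma(M,g,N,K)\le1+\min\left\{\frac NK,\ \frac MKH_s\right\}+\min\left\{\frac NK,\ s\right\}. \qedhere \]
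\end{proof}

\subsection{Example Problems}

To match the upper bound, it suffices to find a grid of the right size.

\begin{cor}\label{cor:tight}
Let $\X$ contain a $(g,h)$-grid with $g\ge\min\{p,m\}/8$ and $gh\ge m/8$. If $K\le(2m)^a$ for some $a\ge1$, then $\beta^*(\X,N,K)\ge\delta\,\Gamma(m,p,N,K)$, where $\delta>0$ depends only on $a$.
\end{cor}
\begin{proof}
Let $M=gh$, $s=\min\{p,K,\lceil\sqrt m\rceil\}$ and $s'=\min\{g,K,\lceil\sqrt M\rceil\}$. As $m\ge\lceil\sqrt m\rceil$ and $\sqrt M\ge\lceil\sqrt m\rceil/8$, we have $s\le8s'$, and hence $H_s\le8H_{s'}$. It follows that $\Gamma(m,p,N,K)\le64\,\Gamma(M,g,N,K)$. Moreover, $K\le(16M)^a\le(2M)^{4a}$. We can thus apply Theorem~\ref{th:grid} with exponent $4a$.
\end{proof}

We now verify this condition for the three sets in Theorem~\ref{th:main}(b), which completes its proof.

\subsubsection{The Selection Problem}

Let $\X=\X_{n,p}$ and $m=n-p\ge1$. Set $g=\min\{p,m\}$ and $h=\lfloor m/g\rfloor$, so that $m/2\le gh\le m$. Choose the groups and the item $i_0$ arbitrarily. At least $p-1$ further items remain. They can be used to complete any transversal, and the set $\{i_0\}$, to exactly $p$ items. Hence we have a grid as required by Corollary~\ref{cor:tight}.

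Note that the resulting guarantee depends on the dimension only through $n-p$. If at most a constant number of items is left out, then a single scenario gives a constant guarantee, however large $n$ and $N$ are. This is a worst-case counterpart to the experiments of \cite{FGK24}, in which problem-driven guarantees improve for large $p$.

\subsubsection{Shortest Path Problem}

Consider a layered network with $L,W\ge2$, and set $g=\lfloor L/2\rfloor$ and $h=W^2-2$. For $l\in[g]$, let $G_l$ consist of all but two of the arcs between layers $2l-1$ and $2l$. Let $i_0$ be one of the two arcs omitted for $l=1$. For each $l$, an arc outside $G\cup\{i_0\}$ is then still available between these layers. Any choice of one arc for each $l$ extends to a path, and the additional arcs lie outside $G\cup\{i_0\}$. We therefore have a grid. It satisfies $g\ge(L+1)/4=p/4$ and $gh\ge LW^2/8\ge m/8$, so Corollary~\ref{cor:tight} applies.

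\subsubsection{The Problem-Independent Setting}

For $n\ge2$, the set $\rn_+$ contains an $(n-1,1)$-grid, so Corollary~\ref{cor:tight} applies with $m=p=n$. The bound then takes a simpler form.

\begin{cor}\label{cor:orthant}
For $n\ge2$, fixed $a\ge1$ and $K\le(2n)^a$, it holds that
\[ \beta^*(\rn_+,N,K)=\Theta\left(\min\left\{\left\lceil\frac NK\right\rceil,\ \frac nK\log(2K)+\sqrt n\right\}\right). \]
The upper bound is achieved in polynomial time by a set of type (i').
\end{cor}
\begin{proof}
We use Theorem~\ref{th:main} with $m=p=n$. If $K\le\sqrt n$, then $s=K$, and both $s$ and $\sqrt n$ are at most $n/K$. If $K>\sqrt n$, then $s=\lceil\sqrt n\rceil$. In both cases, $H_s=\Theta(\log(2K))$.
\end{proof}

Thus $\lceil\sqrt n\log n\rceil$ scenarios always give the guarantee $O(\sqrt n)$. If $N\ge n\log n$, then $o(\sqrt n\log n)$ scenarios do not suffice for this in the worst case. For $K\le\sqrt n$, the corollary also shows that plain averaging within clusters is worst-case optimal, up to a constant factor, exactly as long as $N=O(n\log(2K))$.

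\section{Conclusions}
\label{sec:conclusions}

Scenario approximation trades the size of an uncertainty set against the quality of the resulting solutions. We determined this trade-off up to a constant factor for selection problems, for shortest paths in layered networks, and for problems about which only non-negativity is known. The optimal order is attained by a local search that assigns items to scenarios, together with one linear program. The lower bounds show that the logarithmic factor in its analysis is inherent to the problem.

Several questions remain open. Our lower bound on the term $s$ requires $K$ to be polynomially bounded, and we do not know the optimal guarantee for larger $K$. Our analysis also concerns the worst case only. It would be interesting to study experimentally how the algorithm performs on typical data, for example as a starting solution for the models of \cite{FGK24}. Finally, for binary problems one may ask for the optimal guarantee if scenarios from outside the convex hull are allowed.

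\appendix

\section{Scenarios from Outside the Convex Hull}
\label{sec:appendix}

Like the criteria of \cite{FGK24}, our definition of $\beta^*$ requires $\cU'\subseteq\conv(\cU)$. For binary solutions with few ones, this is a real restriction, as the component-wise maximum of all scenarios gives a $p$-approximation. For $\X=\rn_+$, it is no restriction, so that Corollary~\ref{cor:orthant} holds for arbitrary sets of $K$ non-negative scenarios. It was observed in \cite{GK23} that a guarantee certified by domination can be rescaled into the convex hull. The following converse of Theorem~\ref{th:old} shows that every uniform guarantee has such a certificate.

\begin{appprop}
Let a finite set $\cU'\subseteq\rn_+$ be uniformly $\beta$-approximate for $\cU$ on $\rn_+$, where $\beta\ge1$. Then there is a set $\cU''\subseteq\conv(\cU)$ with $|\cU''|\le|\cU'|$ that is of type (i') with the same $\beta$.
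\end{appprop}
\begin{proof}
The case $\cU=\{\pmb{0}\}$ is trivial. Items that have cost zero in all scenarios of $\cU$ are irrelevant for the conclusion, and we discard them. Then $F_{\cU}(\pmb{x})>0$ for all $\pmb{x}\ne\pmb{0}$. Also $F_{\cU'}(\pmb{x})>0$, as otherwise $\pmb{x}$ would minimize $F_{\cU'}$ over $\{\pmb{x},\pmb{0}\}$, contradicting the assumption.

Let $\pmb{y}$ maximize $F_{\cU'}/F_{\cU}$ over the unit simplex. Scaling $\cU'$ does not change any minimizers, so we may assume that the maximum is one. Given $\pmb{x}\ne\pmb{0}$, choose a positive multiple $\pmb{y}'$ of $\pmb{y}$ with $F_{\cU'}(\pmb{y}')=F_{\cU'}(\pmb{x})$. Then $\pmb{x}$ minimizes $F_{\cU'}$ over $\{\pmb{x},\pmb{y}'\}$, and hence
\[ F_{\cU}(\pmb{x})\le\beta F_{\cU}(\pmb{y}')=\beta F_{\cU'}(\pmb{y}')=\beta F_{\cU'}(\pmb{x}). \]

Each $\pmb{c}'\in\cU'$ satisfies $(\pmb{c}')^\top\pmb{x}\le F_{\cU}(\pmb{x})$ on the unit simplex. By the minimax theorem, there is $\pmb{c}''\in\conv(\cU)$ with $\pmb{c}''\ge\pmb{c}'$. Let $\cU''$ consist of these scenarios. Then $F_{\cU''}\ge F_{\cU'}$, so $\cU''$ satisfies \eqref{eq:iv} on $\rn_+$, which is equivalent to type (i').
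\end{proof}

\end{document}
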